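# Constant-Factor Index Policies for Partially Observed Restless Multi-Armed Bandits with Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observed restless bandit, $N$ independent Markov chains evolve regardless of the actions taken. In each epoch the decision maker (DM) activates at most $B$ of them, sees their states and collects their rewards. Guha, Munagala and Shi (2010) gave a $1/2$-approximation of the optimal average reward for positively correlated two-state chains, and asked whether chains with more states admit such a guarantee. We answer this question affirmatively for all finite irreducible chains. Our policy solves a relaxation in terms of occupancy measures and restores the activation constraint with an index. The new ingredient is a catch-up step, in which one late activation returns an arm to the exact law of its relaxed process.

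Up to a factor $1+\epsilon$, the approximation ratio is at least $0.58$ for every $B\ge2$ and at least $1-\pi/(2\sqrt B)$ for every $B$. For $B=1$ it exceeds $1/2$ by a very small absolute constant, which improves the known ratio even for two states. We also obtain a constant ratio for finite horizons and time-varying chains, and extend it to adversarial rewards with bandit feedback.

## 1 Introduction

Restless multi-armed bandits (RMAB) (Whittle, 1988) describe the allocation of a limited budget among processes that keep evolving while unattended. In channel selection, target tracking and machine inspection, the budget limits what the DM can see. Each arm is an uncontrolled Markov chain whose state is revealed only upon activation. We call this model `PO-RMAB`. Its information state is a product of $N$ beliefs, so dynamic programming takes time exponential in $N$.

Approximation guarantees for `PO-RMAB` have relied on monotonicity. A positively correlated two-state arm that is found in its bad state improves steadily while it waits, so postponing its activation does little harm. Guha, Munagala and Shi (2010) used this to obtain the ratio $1/2$, and left the case of more than two states open. For a general chain, an arm may be worth activating after exactly seven epochs and worthless after eight. Moreover, an observation that is missed may be the one that says when to return.

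**Table 1.** Polynomial-time guarantees for `PO-RMAB`, omitting factors $1+\epsilon$.

| Paper | Chains | Criterion | Budget | Ratio |
|---|---|---|---|---|
| Guha and Munagala (2007) | Two states, positively correlated | Average | $B=1$ | $1/68$ |
| Guha, Munagala and Shi (2010) | Two states, positively correlated | Average | Any | $1/2$ |
| **This work** | **Irreducible** | Average | $B=1$ | $1/2+10^{-41}$ |
| **This work** | **Irreducible** | Average | $B\ge2$ | $\max\{0.58,\ 1-\pi/(2\sqrt B)\}$ |
| **This work** | **Arbitrary, time-varying** | Finite horizon | Any | $1/36$ |

Our design resembles the one that Xiong and Li (2024) use for fully observed adversarial RMAB. They relax the activation constraint, optimize over per-arm occupancy measures with online mirror descent (OMD), and convert the result into an index policy. Our task is to make this conversion lose only a constant factor when states are hidden and the budget may be one.

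First, we write a relaxation whose size does not depend on mixing times (Section 4.1). Second, we encode its solution as a *shadow chain* for each arm, which issues requests for activation. A single activation lets the DM resample the shadow exactly, however many requests were missed (Section 4.2). Third, we rank the arms with an unanswered request by reward per request (Section 4.3). A second rule takes us past $1/2$ when $B=1$ (Section 4.4). Finally, time-dependent occupancy measures and OMD handle finite horizons and adversarial rewards (Section 4.5).

**Notations.** We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. A Poisson variable with mean $q$ is denoted by $\Pi_q$.

## 2 Related Work

We group earlier work into three categories.

**Partially observed RMAB.** For two-state arms, Liu and Zhao (2010) proved indexability, and Ahmad et al. (2009) proved that the myopic policy is optimal for identical positively correlated arms. Ouyang and Teneketzis (2014) treated more states under ordering conditions. Ortner et al. (2012) and Tekin and Liu (2011) studied learning with general chains, without polynomial-time planning. Grünewälder and Khaleghi (2019) gave additive guarantees for weakly dependent arms. The closest work is Guha, Munagala and Shi (2010), whose class of monotone bandits does not contain general multi-state chains. We know of no earlier constant ratio for such chains.

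**Relaxations and index policies.** General RMAB is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Most guarantees for index policies are asymptotic and need assumptions on the dynamics (Weber and Weiss, 1990; see the review by Niño-Mora). Hong et al. (2023) let each arm follow a simulated copy of its relaxed process, and assume that the two eventually resynchronize. Our shadows are related to theirs, but resynchronize exactly in one activation. Ordering by reward per unit of load is a standard device from stochastic knapsack and Bayesian bandits (Dean, Goemans and Vondrák, 2008; Guha and Munagala, 2013).

**Adversarial RMAB.** From Xiong and Li (2024) we take the combination of time-dependent occupancy measures and OMD in Section 4.5. They also use overestimated rewards and index rounding. We use none of their theorems. Our OMD step uses the log-barrier regularizer (Foster et al., 2016).

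## 3 Model and Problem Formulation

### 3.1 `PO-RMAB`: Partially Observed RMAB

Arm $n\in[N]$ is a Markov chain $X_n(t)$ on at most $S$ states. It has a known irreducible transition matrix $P_n$ and a known reward function $r_n\ge0$. The arms are independent and start from their stationary distributions.

In epoch $t=1,2,\dots$, the DM chooses a set $\mathcal A_t$ of at most $B$ arms, using past observations and its own randomness. It then observes $X_n(t)$ and earns $r_n(X_n(t))$ for each $n\in\mathcal A_t$. The value of a policy is

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n\in\mathcal A_t}r_n(X_n(t)).$$

Let $\mathrm{OPT}$ be the supremum over policies of the corresponding $\limsup$. We measure running time in arithmetic operations.

**Remark 3.1.** Periodic chains are allowed. For aperiodic chains the stationary start is unnecessary. The DM can idle until the joint law of the states is pointwise at least $1-\epsilon$ times the stationary law. This loses a factor $1-\epsilon$, and our upper bound on $\mathrm{OPT}$ holds for any initial states.

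### 3.2 Finite-Horizon and Adversarial Settings

In the finite-horizon setting there are $H$ epochs. Initial distributions are arbitrary, and transition matrices are arbitrary and may depend on $t$. The rewards are $r_n(s;t)\ge0$, which includes discounting. The objective is the expected total reward.

In the adversarial setting this problem is repeated for $J\ge2$ independent episodes with the same known dynamics. Reward functions $r^1,\dots,r^J$ with values in $[0,1]$ are fixed in advance and hidden from the DM. The DM sees only the states and rewards of the arms it activates.

## 4 Algorithm for `PO-RMAB`

Our algorithm `CatchUp` has three components: (1) a relaxation in terms of occupancy measures; (2) a shadow chain for each arm; and (3) an index that enforces the budget. Fix $\epsilon\in(0,1]$ and let $D=\lceil N/\epsilon\rceil$.

> **Algorithm 1: `CatchUp`**
> 1. Solve LP (1), and construct the shadow chains and the rates $Q_n,R_n$ in (3).
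> 2. Keep each arm independently with probability $\theta=B/(B+\epsilon)$, and discard the others. Give every kept arm due time $0$.
> 3. In each epoch $t$:
>    - Call a kept arm *pending* if its due time is at most $t$.
>    - Activate the $B$ pending arms of largest index $R_n/Q_n$, or all pending arms if there are fewer.
>    - For each activated arm, draw a record $(x,\ell,d)$ by the catch-up step, and set its due time to $t+\ell$.

### 4.1 Relaxed Problem

Let $\mu_n(s,d)$, for $d\in[D]$, be the rate at which arm $n$ is observed exactly $d$ epochs after its previous observation, which found state $s$. We call $d$ the *gap*. The relaxed problem is the linear program (LP)

$$
\begin{aligned}
\max_{\mu\ge0}\quad&\sum_{n,s,d}\mu_n(s,d)\,(P_n^dr_n)(s)\\
\text{s.t.}\quad&\sum_d\mu_n(s',d)=\sum_{s,d}\mu_n(s,d)P_n^d(s,s')&&\forall n,s',\\
&\sum_{s,d}d\,\mu_n(s,d)=1&&\forall n,\\
&\sum_{n,s,d}\mu_n(s,d)\le B+\epsilon .
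\end{aligned}\tag{1}
$$

It has at most $NSD$ variables. The extra budget $\epsilon$ pays for capping the gaps at $D$.

**Lemma 4.1.** *LP (1) is feasible, and its value is at least $\mathrm{OPT}$.*

### 4.2 Shadow Chains and the Catch-Up Step

Let $\mu$ be optimal for (1). Put $\nu_n(d\mid s)=\mu_n(s,d)/\sum_{d'}\mu_n(s,d')$, with an arbitrary choice when the denominator is zero.

The *shadow* $Y_n(t)$ is a Markov chain on *records* $(x,\ell,d)$ with $1\le\ell\le d\le D$. Here $x$ is the state of the arm, the next request occurs at epoch $t+\ell$, and $d$ is the length of the gap that this request ends. To move from $t$ to $t+1$, draw $x'\sim P_n(x,\cdot)$ and proceed as follows.

- If $\ell>1$, the new record is $(x',\ell-1,d)$.
- If $\ell=1$, the shadow makes a *request* at epoch $t+1$. It draws $d'\sim\nu_n(\cdot\mid x')$, and the new record is $(x',d',d')$.

**Lemma 4.2.** *The distribution*

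$$\omega_n(x,\ell,d)=\sum_s\mu_n(s,d)P_n^{d-\ell}(s,x)\tag{2}$$

*is stationary for $Y_n$. Its first marginal is the stationary distribution of $P_n$.*

In the *shadow system*, the $Y_n$ are independent and stationary with laws $\omega_n$, and the state of arm $n$ is the first coordinate of $Y_n$. Activating an arm reveals its whole record. The shadows evolve independently of the DM's actions.

The real DM sees only states, so it creates records by the **catch-up step**. It maintains the law $b_n$ of $Y_n(t)$ given the last record of arm $n$, or the unconditional law if there is no record yet. This takes one matrix-vector product per epoch. When it activates arm $n$ and sees state $x$, it draws a record from $b_n$ conditioned on the first coordinate being $x$.

**Lemma 4.3.** *Run any policy for the shadow system on the real arms, using the catch-up step. Then the sequence of activated arms, records and rewards has the same law as in the shadow system.*

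We therefore carry out the analysis in the shadow system, and ignore the requests of discarded arms. Averaging over step 2, in every epoch the probability of a request by arm $n$ and the expected reward attached to it are

$$Q_n=\theta\sum_{s,d}\mu_n(s,d),\qquad R_n=\theta\sum_{s,d}\mu_n(s,d)(P_n^dr_n)(s).\tag{3}$$

That is, $R_n=\mathbb E[r_n(X_n(t))\mathbf 1\{n\text{ requests at }t\}]$. By (1) and Lemma 4.1,

$$\sum_nQ_n\le B,\qquad\sum_nR_n\ge\frac{\mathrm{OPT}}{1+\epsilon}.\tag{4}$$

### 4.3 Index Policy

Given a fixed order of the arms, the *priority rule* activates the first $B$ pending arms. Algorithm 1 uses the order of decreasing $R_n/Q_n$, with ties broken in advance.

The due time of an arm is its first request after its last activation. Hence **an arm that makes a request at epoch $t$ is pending at $t$**, even if the DM has missed earlier requests and does not know about this one.

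### 4.4 A Second Rule for a Single Activation

For $B=1$, set $K=2\cdot10^7$ and $\delta=1/(4200K)$. Call a gap *short* if $d\le K$, and define the rates of short gaps

$$\varphi_n=\theta\sum_s\sum_{d\le K}\mu_n(s,d),\qquad\varphi=\sum_n\varphi_n .$$

Give the arms independent uniform labels $\xi_n\in[0,1]$. Algorithm `CatchUp+` replaces the index of Algorithm 1 as follows.

**Case $\varphi>2\delta$.** Use the priority rule in order of increasing label, with one exception. If some arm has $Q_j>\delta$, fix one such arm. Put it first with probability $1/2-\delta/4$ and last otherwise.

**Case $\varphi\le2\delta$.** Discard each kept arm independently with probability $1/5$. In epoch $t$, if the arm activated at $t-1$ has a record with $d\le K$, *continue* with that arm. Otherwise *select* the pending arm with the latest due time, breaking ties by smallest label.

### 4.5 Time-Dependent Occupancy Measures and OMD

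In the finite-horizon setting, give each arm a dummy state $\varnothing$ at epoch $0$. Let $P_n^{u,t}$ be its transition matrix from epoch $u$ to epoch $t$.

For $0\le u<t\le H+1$, the variable $\mu_n(s,u,t)\ge0$ represents the probability that arm $n$ is seen in state $s$ at epoch $u$ and is next activated at $t$. The value $t=H+1$ means never. Set $z_n(\varnothing;0)=1$, and for $t\in[H]$ and $0\le u\le H$ impose

$$
z_n(s;t)=\sum_{v<t}\sum_{s'}\mu_n(s',v,t)P_n^{v,t}(s',s),\qquad
\sum_{v>u}\mu_n(s,u,v)=z_n(s;u),\qquad
\sum_{n,s}z_n(s;t)\le B.\tag{5}
$$

Let $\mathcal Z$ be the polytope of feasible vectors $z=(z_n(s;t))_{n,s,t\in[H]}$.

A record now consists of the state and the epoch of the next request. At epoch $u=0$, and after any request at $u$ in state $s$, the shadow schedules its next request at $t$ with probability $\mu_n(s,u,t)/z_n(s;u)$. The DM draws the record at epoch $0$ itself, and this gives the initial due time.

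**Lemma 4.4.** *For every policy, the probabilities $\mathbb P(n\in\mathcal A_t,X_n(t)=s)$ form a point of $\mathcal Z$. For every solution of (5), shadow $n$ makes a request at $t$ in state $s$ with probability $z_n(s;t)$. Lemma 4.3 also holds for these shadows.*

The **round rule** treats the budget as $B$ servers. Independently, each arm is assigned to a uniformly random server with probability $1/20$, and is discarded otherwise. At the start of a round, a server lists its pending arms. It then activates them one per epoch, beginning in that epoch. If the list is empty, the round is one idle epoch.

For adversarial rewards, write $e=(n,s,t)$ and delete the coordinates that vanish on all of $\mathcal Z$. Let $\psi(z)=-\sum_e\ln z_e$, with Bregman divergence $D_\psi$, and start from $z^1=\arg\min_{\mathcal Z}\psi$. In episode $i$, run the round rule for $z^i$ and update

$$\hat r^i_e=\frac{r^i_e\,\mathbf 1\{n\in\mathcal A_t,\,X_n(t)=s\}}{z^i_e},\qquad z^{i+1}=\arg\max_{z\in\mathcal Z}\ \eta\langle z,\hat r^i\rangle-D_\psi(z,z^i),\tag{6}$$

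where $\eta=\min\{1/2,\sqrt{NS\ln J/(BJ)}\}$.

## 5 Analysis

### 5.1 Main Results

Define

$$\sigma_B(q)=\inf_{y\in(-\infty,B)}\frac{\mathbb E(\Pi_q-y)^+}{B-y},\qquad\rho_B=\frac1B\int_0^B\bigl(1-\sigma_B(q)\bigr)\,dq .$$

**Theorem 5.1.** *`CatchUp` has value at least $\rho_B\,\mathrm{OPT}/(1+\epsilon)$. Moreover,*

$$\rho_1\ge\tfrac12,\qquad\rho_B\ge0.58\ \text{ for }B\ge2,\qquad\rho_B\ge1-\frac{\pi}{2\sqrt B}.$$

**Theorem 5.2.** *For $B=1$, `CatchUp+` has value at least $(1/2+10^{-41})\,\mathrm{OPT}/(1+\epsilon)$.*

Both algorithms solve one LP of polynomial size and then use $\mathrm{poly}(N,S,1/\epsilon)$ operations per epoch.

**Theorem 5.3.** *In the finite-horizon setting, the round rule for a maximizer of $\langle z,r\rangle$ over $\mathcal Z$ runs in polynomial time in $H$ and the input size. It earns at least $1/36$ of the optimal expected reward.*

**Theorem 5.4.** *In the adversarial setting, let $\mathrm{OPT}_J$ be the expected total reward of the best fixed policy. Update (6) earns in expectation at least*

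$$\tfrac1{36}\mathrm{OPT}_J-2H\sqrt{NSBJ\ln J}-BH .$$

None of the ratios depends on the number of arms, the number of states or the mixing times. The constant in Theorem 5.2 is not optimized. It shows that $1/2$ is not the limit of polynomial-time policies.

**Remark 5.5.** The order $1/\sqrt B$ cannot be improved relative to (1). Take two-state arms with reward one in a good state of stationary probability $B/N$, and reward zero otherwise. Use gap $1$ after a good observation and gap $D$ after a bad one. As the switching rates tend to zero, this solution becomes feasible and its value tends to $B$. Even with full observation, a policy earns at most $\mathbb E\min\{\mathrm{Bin}(N,B/N),B\}$, which tends to $B(1-B^Be^{-B}/B!)$ as $N\to\infty$. For $B=1$ this is the known bound $1-1/e$ of Guha, Munagala and Shi (2010). We do not determine the best constant for $B=1$.

### 5.2 Proof Sketch

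We list the steps here and prove them in the appendices. Fix an order and run the priority rule. Epoch $t$ is *open* for arm $n$ if fewer than $B$ arms ahead of $n$ are activated at $t$. Let $a_n$ be the long-run expected fraction of open epochs, and let $q_n$ be the sum of $Q_j$ over the arms $j$ ahead of $n$. Such long-run averages exist, because the set of kept arms, the shadows and the pending indicators form a finite Markov chain.

**Reward decomposition.** A request is served whenever its epoch is open, and openness is independent of the arm's own shadow.

**Lemma 5.6.** *The priority rule has value at least $\sum_na_nR_n$.*

**Bounding the open fraction.** Every activation in a closed epoch can be charged to a distinct request made in a closed epoch.

**Lemma 5.7.** *For every order, $a_n\ge1-\sigma_B(q_n)$.*

Theorem 5.1 follows by averaging over positions in the order. For $B=1$ we improve on this according to the rate of short gaps.

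**Many short gaps.** Nearby requests are often answered by one activation, which frees epochs for later arms.

**Lemma 5.8.** *If $\varphi>2\delta$, the random order of Section 4.4 satisfies $\mathbb Ea_n\ge1/2+\delta^3/(8(K+1))$ for every $n$.*

**Few short gaps.** An arm that misses a request usually has time to catch up before its next one.

**Lemma 5.9.** *If $\varphi\le2\delta$, then `CatchUp+` has value at least $0.52\sum_nR_n$.*

**Bounding interference at a fixed epoch.** Time averages do not suffice for finite horizons. The round rule lets each arm delay a round by only one epoch, which gives a bound at every epoch.

**Lemma 5.10.** *For every $z\in\mathcal Z$, the round rule satisfies $\mathbb P(n\in\mathcal A_t,X_n(t)=s)\ge z_n(s;t)/36$ for all $n,s,t$.*

## References

- S. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Inf. Theory*, 2009.
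- B. Dean, M. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Math. Oper. Res.*, 2008.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: robustness of fast convergence. *NeurIPS*, 2016.
- S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *JMLR*, 2019.
- S. Guha and K. Munagala. Approximation algorithms for partial-information based stochastic control with Markovian rewards. *FOCS*, 2007.
- S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv, 2013.
- S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 2010.
- Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.
- K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inf. Theory*, 2010.
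- J. Niño-Mora. Markovian restless bandits and index policies: a review. arXiv:2601.13045.
- R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. arXiv:1209.2693, 2012.
- Y. Ouyang and D. Teneketzis. On the optimality of myopic sensing in multi-state channels. *IEEE Trans. Inf. Theory*, 2014.
- C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.
- C. Tekin and M. Liu. Optimal adaptive learning in uncontrolled restless bandit problems. arXiv:1107.4042, 2011.
- R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 1990.
- P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.
- G. Xiong and J. Li. Provably efficient reinforcement learning for adversarial restless multi-armed bandits with unknown transitions and bandit feedback. *ICML*, 2024.

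## A Details and Proofs in Section 4

We use the following standard fact about independent Markov chains that are observed at adaptively chosen epochs.

**(F)** Given the past observations and the DM's own randomness, the current states are independent. Each has its law given its last observation, or its unconditional law if it was never observed.

Indeed, once the DM's randomness is fixed, a given history occurs exactly when the chains take specified values at specified epochs.

### A.1 Proof of Lemma 4.1

Fix a policy. Add an observation of every arm at epochs $0,D,2D,\dots$, which the policy ignores. Every gap is now at most $D$.

Let $T\mu_n^T(s,d)$ be the expected number of epochs $t\in[T]$ at which arm $n$ is observed, its previous observation having been at $t-d$ in state $s$. This event is determined before the observations of epoch $t$. By (F), $X_n(t)$ has conditional law $P_n^d(s,\cdot)$ on it.

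Every observation except the first and the last ends one gap and begins another. Hence the flow constraints of (1) hold for $\mu^T$ up to an error of $1/T$. The gaps cover all but at most $D$ epochs, so $\sum_{s,d}d\,\mu^T_n(s,d)\to1$. The total observation rate is at most $B+N/D\le B+\epsilon$. Since rewards are nonnegative, the objective at $\mu^T$ is at least the policy's average reward.

Take a sequence of horizons along which that reward tends to its $\limsup$. Any limit point of $\mu^T$ along this sequence is feasible and has at least that value. ∎

### A.2 Proof of Lemma 4.2

The total mass of (2) is $\sum_{s,d}d\,\mu_n(s,d)=1$. For $\ell<d$, one step from $\omega_n$ gives the record $(x',\ell,d)$ the mass

$$\sum_x\omega_n(x,\ell+1,d)P_n(x,x')=\omega_n(x',\ell,d).$$

By the flow constraint, it gives $(x',d,d)$ the mass

$$\nu_n(d\mid x')\sum_{s,d'}\mu_n(s,d')P_n^{d'}(s,x')=\mu_n(x',d)=\omega_n(x',d,d).$$

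So $\omega_n$ is stationary. The first coordinate moves by $P_n$, so its marginal is invariant for $P_n$. By irreducibility, there is only one invariant distribution. ∎

### A.3 Proof of Lemma 4.3

Suppose the two systems have the same history of activations and records before epoch $t$, and the same policy randomness. They then activate the same arms. In the shadow system, (F) shows that the revealed records are independent with laws $b_n$.

The first coordinate of a shadow moves by $P_n$ whatever the other coordinates are. So if the last record of arm $n$ was obtained $g$ epochs ago and had first coordinate $x$, the first marginal of $b_n$ is $P_n^g(x,\cdot)$. If there is no record, the first marginal is the unconditional law of $X_n(t)$, by Lemma 4.2.

In the real system, records are functions of the observations and the DM's randomness. By (F), the newly observed states are independent and have exactly these first marginals. The catch-up step supplies the conditional law of the other coordinates. The new records are therefore independent with laws $b_n$.

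Induction on $t$ proves the claim, since rewards are functions of the records. ∎

### A.4 Proof of Lemma 4.4

For a given policy, let $\mu_n(s,u,t)$ be the probability that it represents. The first identity in (5) follows from (F). The second holds because each observation is followed by exactly one next activation time, possibly $H+1$. The third is the budget constraint in expectation.

For the shadows, use induction on $t$. By the induction hypothesis, the probability of a request at $v<t$ in state $s'$ whose successor is scheduled at $t$ is $\mu_n(s',v,t)$. The same holds for $v=0$. Given this event, the state at $t$ has law $P_n^{v,t}(s',\cdot)$. Summing over $v$ and $s'$ gives $z_n(s;t)$.

Finally, the proof of Lemma 4.3 applies with $P_n^{t-g,t}$ in place of $P_n^g$, starting from the record at epoch $0$. ∎

## B Proofs in Section 5

### B.1 Proof of Lemma 5.6

Under the priority rule, the activations of the arms ahead of $n$ depend only on their own shadows and on which of them were kept. So the event that $t$ is open for $n$ is independent of $Y_n$ and of whether $n$ was kept.

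If $n$ requests at $t$, it is pending, and it is activated whenever $t$ is open. Its expected reward at $t$ is therefore at least $R_n\,\mathbb P(t\text{ is open for }n)$. Average over $t$ and sum over $n$. ∎

### B.2 Proof of Lemma 5.7

Consider only the arms ahead of $n$, and let $A_t$ be their number of requests at $t$. In an open epoch, all of them that are pending are activated.

Charge each activation in a closed epoch to the arm's current due time. At most $N$ activations are charged to time $0$. The others are charged to distinct requests. Each such request was made in a closed epoch, since otherwise the arm would have been activated in that open epoch. Thus

$$B\,\#\{t\le T:t\text{ closed}\}\le N+\sum_{t\le T,\ t\text{ closed}}A_t .$$

For any $y<B$, this gives

$$(B-y)\,\#\{t\le T:t\text{ closed}\}\le N+\sum_{t\le T}(A_t-y)^+ .$$

The variable $A_t$ is a sum of independent Bernoulli variables with total mean $q_n$. A Bernoulli variable is dominated in convex order by the Poisson variable with the same mean, and convex order is preserved by independent sums. Hence $\mathbb E(A_t-y)^+\le\mathbb E(\Pi_{q_n}-y)^+$.

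Take expectations, divide by $T$, let $T\to\infty$, and minimize over $y$. ∎

### B.3 Proof of Theorem 5.1

Number the arms by decreasing index. Let $I(q)=R_n/Q_n$ on $[q_n,q_n+Q_n)$, and $I(q)=0$ on the rest of $[0,B]$. Both $I$ and $1-\sigma_B$ are nonincreasing. By Lemmas 5.6 and 5.7 and Chebyshev's integral inequality, the value is at least

$$\sum_nR_n\bigl(1-\sigma_B(q_n)\bigr)\ge\int_0^BI(q)\bigl(1-\sigma_B(q)\bigr)\,dq\ge\rho_B\sum_nR_n .$$

The first claim now follows from (4). It remains to bound $\rho_B$.

Taking $y=0$ gives $\sigma_B(q)\le q/B$, so $\rho_B\ge1/2$.

For $B=2$, take $y=1$ when $q\le1.6$ and $y=0$ otherwise. Then

$$\int_0^2\sigma_2(q)\,dq\le\int_0^{1.6}(q-1+e^{-q})\,dq+\int_{1.6}^2\frac q2\,dq<0.839,$$

so $\rho_2\ge0.58$. The variable $\Pi_{xB}/B$ is distributed as the average of $B$ independent copies of $\Pi_x$, so it decreases in convex order as $B$ grows. Hence $\sigma_B(xB)$ is nonincreasing in $B$, and $\rho_B\ge\rho_2$ for $B\ge2$.

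Finally, Cauchy–Schwarz gives

$$\mathbb E(\Pi_q-y)^+\le\tfrac12\Bigl(\sqrt{q+(q-y)^2}+q-y\Bigr).$$

Put $w=B-q>0$ and $y=q+(w^2-q)/(2w)$. The right side is then $q/(2w)$, while $B-y=(w^2+q)/(2w)$. Thus $\sigma_B(q)\le q/(q+w^2)\le B/(B+w^2)$, and

$$1-\rho_B\le\int_0^\infty\frac{dw}{B+w^2}=\frac{\pi}{2\sqrt B}.\qquad∎$$

### B.4 Proof of Lemma 5.8

Fix an order, and let $U_j$ be the long-run activation rate of arm $j$. Apart from the first, each activation of $j$ corresponds to a distinct request that became its due time.

A request at $t$ that ends a gap $d$ becomes the due time only if $j$ is activated in $[t-d,t)$. This requires an open epoch in that interval. By the independence noted in B.1 and a union bound,

$$U_j\le\theta\sum_{s,d}\mu_j(s,d)\min\{1,d\,a_j\}.$$

Write $\Delta_j=Q_j-U_j$. Since $B=1$, we obtain

$$\Delta_j\ge\max\{0,\ \varphi_j(1-Ka_j)\},\qquad a_n=1-q_n+\sum_{j\text{ ahead of }n}\Delta_j .\tag{7}$$

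We now average over the random order.

*Case 1: some arm has $Q_j>\delta$.* Let $j$ be the arm fixed by the algorithm, and let $p=1/2-\delta/4$. By (7),

$$\mathbb Ea_j\ge p+(1-p)Q_j\ge\tfrac12+\tfrac\delta4 .$$

For $n\ne j$,

$$\mathbb Ea_n\ge1-\tfrac12(1-Q_j)-pQ_j\ge\tfrac12+\tfrac{\delta^2}4 .$$

*Case 2: all $Q_j\le\delta$ and $\sum_jQ_j<1-\delta$.* The order is uniform, so $\mathbb Ea_n\ge1-\mathbb Eq_n\ge(1+\delta)/2$.

*Case 3: all $Q_j\le\delta$ and $\sum_jQ_j\ge1-\delta$.* Fix $n$ and let $\Delta=\sum_{j\text{ ahead of }n}\Delta_j$. Then $\mathbb Ea_n\ge1/2+\mathbb E\Delta$.

Condition on $\xi_n>1-\delta/2$. Let $W$ be the set of arms with label in $[1-\delta,1-\delta/2]$, all of which are ahead of $n$. For $j\in W$, (7) gives $a_j\le1-q_j+\Delta$. Therefore

$$\Delta\ge\sum_{j\in W}\varphi_j\bigl(1-K(1-q_j)-K\Delta\bigr).$$

Since $\sum_j\varphi_j\le1$, this implies

$$(K+1)\Delta\ge\sum_{j\in W}\varphi_j\bigl(1-K(1-q_j)\bigr).\tag{8}$$

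Each $j\ne n$ lies in $W$ with probability $\delta/2$. Given this event,

$$\mathbb Eq_j\ge(1-\delta)\sum_{i\ne j,n}Q_i\ge(1-\delta)(1-3\delta)\ge1-4\delta .$$

So the bracket in (8) has conditional mean at least $1-4K\delta\ge1/2$. Also $\sum_{j\ne n}\varphi_j\ge2\delta-\delta=\delta$, because $\varphi_n\le Q_n\le\delta$. The conditional mean of $\Delta$ is thus at least $\delta^2/(4(K+1))$.

The event $\xi_n>1-\delta/2$ has probability $\delta/2$, and $\Delta\ge0$ always. Hence $\mathbb E\Delta\ge\delta^3/(8(K+1))$. ∎

### B.5 Proofs of Lemma 5.9 and Theorem 5.2

We use the maximal ergodic inequality: if $V_1,V_2,\dots$ is a nonnegative stationary sequence and $\lambda>0$, then

$$\mathbb P\Bigl(\exists m\ge1:\ \sum_{i\le m}V_i\ge\lambda m\Bigr)\le\frac{\mathbb EV_1}{\lambda}.\tag{9}$$

Extend the stationary shadows to all integer epochs. Only arms that survive both rounds of discarding are counted below.

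Epoch $t$ is *interior* for arm $j$ if $Y_j(t-1)$ has $d\le K$. A request at an epoch that is not interior is a *head*. In each epoch, the expected number of arms for which it is interior is at most $K\varphi\le1/2100$, and the expected number of heads is at most $0.8$. Heads of one arm are more than $K$ epochs apart.

Fix an arm $n$ and condition on its survival. Call an epoch $\tau$ *bad* if one of the following holds.

1. $\tau$ is interior for another arm.
2. Another arm with a smaller label has a head at $\tau$.
3. For some $m>K$, the other arms have in total at least $0.05m$ interior epochs in $[\tau-m,\tau)$.
4. For some $m>K$, the other arms have in total at least $0.9m$ heads in $[\tau-m,\tau)$.

These events are independent of $Y_n$.

**Step 1: the probability of a bad epoch.** By Markov's inequality and (9), events 1 and 3 have total probability at most $21/2100=0.01$.

For event 4, let $L=K/20=10^6$ and cut the epochs before $\tau$ into blocks of length $L$, going backwards. The numbers $Z_1,Z_2,\dots$ of heads in these blocks form a stationary sequence. Each $Z_i$ is a sum of independent indicators with mean at most $0.8L$, so $\mathbb E(Z_i-0.8L)^+\le\sqrt L$.

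A window of length $m>K$ is covered by $k=\lceil m/L\rceil$ blocks, and $kL\le1.05m$. Event 4 therefore implies $\sum_{i\le k}(Z_i-0.8L)^+\ge0.05Lk$ for some $k$. By (9), its probability is at most $20/\sqrt L=0.02$.

For event 2, let $h_j$ be the probability that arm $j$ has a head at $\tau$. Then $h_j\le1/K$ and $\sum_{j\ne n}h_j\le0.8$. Given $\xi_n=x$, event 2 fails with probability

$$\prod_{j\ne n}(1-xh_j)\ge e^{-0.8x}-\sum_{j\ne n}h_j^2\ge e^{-0.8x}-0.001 .$$

Integrating over $x$, every epoch is good with probability at least

$$p_0=\frac{1-e^{-0.8}}{0.8}-0.031>0.65 .$$

**Step 2: due times are recent at good epochs.** Let $\tau\ge\tau_0:=K+20N+2$ be good. We claim that the due time $u$ of arm $n$ at the start of epoch $\tau$ is at least $\tau-K$.

Suppose not. Put $u'=\max\{u,1\}$ and $m=\tau-u'>K$. Arm $n$ is pending and is not activated throughout $[u',\tau)$. Each of these $m$ epochs therefore goes to another arm, in one of two ways.

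- The arm is continued. Then the epoch is interior for it.
- The arm is selected. Then its due time is at least $u$. If that due time is positive, it is a head in $[u',\tau)$, because the arm was not continued after its last activation. Each head is used at most once in this way.

Selections with due time $0$ occur only if $u=0$, and at most $N$ times. In that case $m\ge20N$. So the heads and interior epochs of the other arms in $[\tau-m,\tau)$ number at least $0.95m$. This implies event 3 or event 4, a contradiction.

**Step 3: serving requests.** Suppose $n$ has a head at a good epoch $\tau\ge\tau_0$. All its earlier requests precede $\tau-K$, so its due time is $\tau$ by Step 2. Events 1 and 2 fail, so $n$ is activated at $\tau$.

Now consider any request of $n$ at epoch $t$. Let $\tau\le t$ be the last epoch that is not interior for $n$, if there is one. It depends only on $Y_n$. It is a head, since either $\tau=t$ or a long gap ends at $\tau$. If $n$ is activated at $\tau$, it is continued through $t$. So the request is served whenever $\tau\ge\tau_0$ and $\tau$ is good.

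If there is no such $\tau$, all epochs up to $t$ are interior for $n$. If $t\ge\tau_0$ is good, Step 2 shows that the due time of $n$ is positive. Then $n$ was activated earlier and has been continued through $t$.

By stationarity, the probability that $\tau$ exists but is less than $\tau_0$ tends to zero as $t\to\infty$. Outside that event, the request is served with probability at least $p_0$ given $Y_n$. After accounting for the additional discarding, arm $n$ earns at least $0.8p_0R_n-o(1)\ge0.52R_n-o(1)$ in epoch $t$. This proves Lemma 5.9.

Since $\delta^3/(8(K+1))>10^{-41}$, Theorem 5.2 follows from Lemmas 5.6, 5.8 and 5.9 and (4). ∎

### B.6 Proofs of Lemma 5.10 and Theorem 5.3

Fix $n$ and $t$, and condition on arm $n$ being assigned to a given server. Let $C(m)$ be the number of other arms on this server that make a request in $(t-m,t]\cap[H]$. Let $G$ be the event that $C(4k)\le k-1$ for every integer $k\ge1$. It is independent of $Y_n$.

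By (5), $C(4k)$ is a sum of independent indicators with mean at most $4kB/(20B)=k/5$. A union bound over sets of $k$ arms, together with $k^k/k!\le e^{k-1}$, gives

$$\mathbb P(G^c)\le\sum_{k\ge1}\frac{(k/5)^k}{k!}\le\frac1{5-e}<0.44 .$$

We claim that on $G$, a round starting at epoch $t-m$ with $m\ge0$ lists at most $\lfloor m/2\rfloor$ arms other than $n$. We argue by induction over rounds. It suffices to show that each listed arm has a request in $(t-2m-2,t]$, because $k=\lfloor m/2\rfloor+1$ satisfies $4k\ge2m+2$.

This is immediate for the first round. For a later round, let the previous one start at $t-m'$. By the induction hypothesis, its length $m'-m$ is at most $1+m'/2$. Hence $m'\le2m+2$. That round answered all requests made up to epoch $t-m'$. So each arm listed now has a request in $(t-m',t-m]$, which proves the claim.

On $G$, a round starting at $t-m$ with $m\ge1$ has length at most $1+\lfloor m/2\rfloor\le m$, so it ends before $t$. Thus a round starts at $t$, and it lists no arm other than $n$. If $n$ requests at $t$, it is activated. By Lemma 4.4,

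$$\mathbb P(n\in\mathcal A_t,X_n(t)=s)\ge\frac1{20}\cdot0.56\cdot z_n(s;t)\ge\frac{z_n(s;t)}{36}.$$

This proves Lemma 5.10. By Lemma 4.4, $\max_{\mathcal Z}\langle z,r\rangle$ bounds the reward of every policy, and Theorem 5.3 follows. ∎

### B.7 Proof of Theorem 5.4

If $\eta=1/2$, then $BJ\le4NS\ln J$. In that case $\mathrm{OPT}_J\le BHJ\le2H\sqrt{NSBJ\ln J}$ and the claim is trivial. Assume $\eta<1/2$.

By (6), $\langle z^i,\hat r^i\rangle$ is the reward collected in episode $i$. Also $0\le z_e^i\hat r_e^i\le1$, and at most $BH$ of these products are nonzero. By Lemma 5.10, the conditional mean of $\hat r^i$ is at least $r^i/36$ in every coordinate.

The standard OMD inequality for the log-barrier states that, for every positive $w\in\mathcal Z$,

$$\eta\sum_i\langle w-z^i,\hat r^i\rangle\le D_\psi(w,z^1)+\sum_{i,e}f(\eta z^i_e\hat r^i_e),\qquad f(x)=-\ln(1-x)-x .$$

Since $f(x)\le x^2$ on $[0,1/2]$, the last sum is at most $\eta^2BHJ$.

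Let $z^*\in\mathcal Z$ correspond to the best fixed policy, and take $w=(1-1/J)z^*+z^1/J$. As $z^1$ minimizes $\psi$ and $w\ge z^1/J$,

$$D_\psi(w,z^1)\le\psi(w)-\psi(z^1)\le NSH\ln J .$$

Taking expectations, the total reward is at least

$$\frac{1-1/J}{36}\,\mathrm{OPT}_J-\frac{NSH\ln J}{\eta}-\eta BHJ .$$

Substituting the value of $\eta$ and using $\mathrm{OPT}_J\le BHJ$ completes the proof. ∎
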